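# How Well Must a Non-Blind Policy Be Known? A Tight Statistical Query Bound for Systems with a Revealing Reset

Claude

*Autonomous unpublished manuscript*

## Abstract

The predictions that make up a predictive state representation (PSR) can be estimated from a non-blind policy whether or not that policy is known. We show that the two cases differ greatly in computational cost, and we determine how the cost grows between them. We consider POMDPs with time-dependent dynamics, horizon $H$, fixed numbers of actions and observations, and a reset action whose outcomes are well-conditioned core tests. The policy resets with at least inverse-polynomial probability at every history, and the learner knows these probabilities to relative error $\delta\le 1/2$. Up to polynomial factors, the worst-case statistical query complexity of learning to predict the next observation is $\exp(\Theta(\delta\sqrt H))$. It is therefore polynomial exactly when $\delta=O(\log H/\sqrt H)$. The lower bound holds at constant error, with two states per time step and a policy within a factor $1\pm\delta$ of a blind one. The upper bound is attained by Monte Carlo estimation on pooled histories. Assuming that noisy parity is hard, we also rule out all polynomial-time learners with error a small constant times $\delta^2$, when $\delta=\frac12H^{a-1/2}$ for a rational constant $a\in(0,1/2]$.

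## 1. Introduction

A predictive state representation describes a dynamical system through the success probabilities of a few tests (Littman et al., 2002). These probabilities concern only actions and observations, so it is natural to estimate them by counting (James & Singh, 2004). Bowling et al. (2006) showed that the usual counts are biased when the policy is *non-blind*, meaning that it reacts to observations. They gave two corrections. One uses importance weights and needs the policy. The other multiplies one-step conditional frequencies and does not.

The second correction suggests that knowledge of the policy is dispensable. However, it conditions on individual histories, and long histories are rarely seen twice. Later moment methods use importance weights (Boots et al., 2011), memoryless policies (Azizzadenesheli et al., 2016), or blind policies (Hefny et al., 2018). Hefny et al. leave unknown non-blind policies as future work.

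In this paper we determine how far the unknown-policy correction can be improved. We work in a favorable setting: the system can be reset, and the observation returned by the reset supplies well-conditioned core tests of length one. The learner is told the policy's reset probabilities to relative error $\delta$. Table 1 gives the resulting costs for statistical query learners, which see the data only through approximate averages.

*Table 1.* Worst-case statistical query cost, up to factors polynomial in $H$. The alphabets are fixed. The conditioning is at least inverse polynomial, the lower bound on reset probabilities is of order $1/H$, and the target error is between $1/\mathrm{poly}(H)$ and $1/25$.

| Reset probabilities | Lower bound | Upper bound |
|---|---|---|
| Known exactly | – | polynomial |
| Known to relative error $\delta\le1/2$ | $\exp(\Omega(\delta\sqrt H))$ | $\exp(O(\delta\sqrt H))$ |
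| Not known | $\exp(\Omega(\sqrt H))$ | $\exp(O(\sqrt{H\log H}))$ |

For example, take $\delta=H^{-1/4}$. Our hard systems can be learned in polynomial time from a certain blind policy. A non-blind policy that changes the probability of every trajectory by a factor of only $1\pm H^{-1/4}$ raises the statistical query cost of constant error to $\exp(\Theta(H^{1/4}))$.

Section 2 defines the problem and reviews earlier work. Section 3 constructs the hard systems and proves two lower bounds. The first is unconditional and applies to statistical queries. The second assumes the hardness of noisy parity and applies to all polynomial-time algorithms, at error of order $\delta^2$. Section 4 gives the matching algorithm.

## 2. Background

A system has a horizon $H$, actions $\mathcal A$, observations $\mathcal O$, and $d$ nominal states at each time. We write $n=|\mathcal O|$ and treat $n$ and $|\mathcal A|$ as constants. Logarithms are natural.

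One action, $R$, is the *reset*. It emits an observation whose distribution depends on the time and state, and it ends the trajectory. Any other action draws an observation and a next state from a joint distribution depending on the time, action and state. After $H$ non-reset actions, the reset is forced. Trajectories are independent and start from the same initial distribution.

A *history* $h$ is a sequence of action-observation pairs without a reset, so every trajectory has the form $hRo$. A policy specifies action probabilities $\Pr(a|h)$ and never sees the nominal state. We write $\Pr(h)$ for the probability that a trajectory begins with $h$.

### 2.1. Revealing Resets

Let $b(h)$ be the distribution of the nominal state given $h$. It does not depend on the policy. Let $p(ao|h)$ be the probability of observing $o$ when $a$ is taken at $h$. For a history of length $t$, the vector of these predictions is
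$$p(a\,\cdot|h)=D_t^a\,b(h)$$
for a column-stochastic matrix $D^a_t$.

The reset is *$\gamma$-revealing*, for $\gamma\in(0,1]$, if
$$\|D_t^R(b-b')\|_1\ge\gamma\|b-b'\|_1$$
for all $t$ and all distributions $b,b'$. In that case $d\le n$, and the tests $Ro$ are core tests at every time step. We make no assumption on how well the beliefs $b(h)$ span the state space.

### 2.2. Learning from Monte Carlo Estimates

The learner outputs a model that gives a distribution $\hat p(a\,\cdot|h)$ for each $h$ and $a$. Its error is the expected sum of squared one-step errors along a trajectory of the data-gathering policy,
$$\mathrm{err}(\hat p)=\sum_{h,a}\Pr(h)\Pr(a|h)\,\|p(a\,\cdot|h)-\hat p(a\,\cdot|h)\|_2^2 .$$

The learner can evaluate, at unit cost, a nominal reset probability $\lambda(h)\in[\rho,1]$, where $\rho>0$. Put
$$w(h)=\frac{\Pr(R|h)}{\lambda(h)}\qquad(|h|<H).$$
The policy is *known to relative error $\delta$* if $|w(h)-1|\le\delta$ for all such $h$.

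We formalize Monte Carlo learning by *statistical queries* (Kearns, 1998). The learner adaptively chooses functions $\psi$ from trajectories to $[-1,1]$. For each it receives an arbitrary value within a tolerance $\tau$ of $E[\psi]$. Frequencies of histories, importance-weighted counts and bounded moments are all queries of this kind. The *cost* is the larger of $1/\tau$ and the number of queries.

### 2.3. Earlier Lower Bounds

Kearns et al. (1994) and Mossel and Roch (2006) embed noisy parity in automata and hidden Markov models. We borrow their device of accumulating a parity in the state. That device alone is not enough here, because a reset exposes the partial parities one step at a time. Indeed, Theorem 3 shows that our whole class is easy when the policy is known.

Robins and Ritov (1997) show that knowing a selection mechanism can be statistically essential when the outcome model is nonparametric. Liu et al. (2018) study the bias of importance sampling with an approximate policy. Our systems have few parameters, and the obstacle is computational. Verchand et al. (2026) give statistical query lower bounds when missingness may depend on the missing values. Our policies depend only on recorded data.

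Zhang and Jiang (2025), Jajoo (2026) and Luo et al. (2026) prove sample lower bounds for evaluating a *different* policy in a POMDP. We ask only for predictions under the policy that produced the data. Geometric amplification of error over the horizon, which drives our construction, also underlies the offline lower bound of Wang et al. (2021). We know of no earlier bound relating the accuracy of the policy to the computational cost of learning a PSR.

## 3. Nearly Blind Policies

The hard system holds one hidden bit. It alternates between emitting a weak reading of the bit and multiplying the bit by a secret parity of $k$ random observations. Under a blind policy, a learner can discover each secret one coordinate at a time, by correlating the latest reading with the outcomes of subsequent resets.

Our policy cancels this correlation exactly. It does so using the evidence in the *earlier* readings, which can be interpreted only with the earlier secrets. Evidence of strength $\sigma$ lets a $\delta$-perturbation of the policy conceal a new reading of strength about $\delta\sigma$. The new reading then adds to the evidence, whose variance grows by a factor $1+\Theta(\delta^2)$ per stage.

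A learner must therefore either find a whole parity, at cost $2^{\Omega(k)}$, or detect the first reading, at cost $\exp(\Omega(\delta^2H/k))$. These balance at $k\approx\delta\sqrt H$.

### 3.1. The System and the Policy

Let $0<\delta\le1/2$ with $\delta\sqrt H\ge2$, and let $0<\sigma\le1/2$. Set
$$k=\lceil\delta\sqrt H\rceil,\qquad m=\lfloor H/(k+1)\rfloor,\qquad \kappa=\delta/24 .$$
Define $\sigma_j=\sigma(1+\kappa^2)^{(j-m-1)/2}$ for $2\le j\le m+1$. The reading strengths are $\eta_1=\sigma_2$ and $\eta_j=\kappa\sigma_j$ for $2\le j\le m$. Then
$$\sigma_j^2=\sum_{i<j}\eta_i^2,\qquad \sigma_{m+1}=\sigma .$$
We have $k+1\le2\delta\sqrt H$ and $\sqrt H/\delta\ge8$, so $m-1\ge\sqrt H/(4\delta)$. Since $\log(1+\kappa^2)\ge\kappa^2/2$,
$$\eta_1\le\tfrac12e^{-\kappa^2(m-1)/4}\le\tfrac12\exp(-10^{-4}\delta\sqrt H).\tag{1}$$

**The System.** The actions are *float* and *reset*, as in the float-reset system of Littman et al. (2002). States and observations lie in $\{\pm1\}$, and the initial state is uniform. A reset returns the current state, denoted $y$. Thus $\gamma=1$.

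The unknown parameters are sets $S_1,\dots,S_m\subseteq\{1,\dots,k\}$. The first $H-m(k+1)$ floats emit uniform signs and preserve the state. They are followed by $m$ stages. Stage $j$ starts in a state $X_j$ and consists of $k+1$ floats.

1. The first float emits a *reading* $r_j$ with mean $\eta_jX_j$ and preserves the state.
2. The next $k$ floats emit independent uniform signs $v_j=(v_{j1},\dots,v_{jk})$. When $v_{ji}$ is emitted and $i\in S_j$, the state is multiplied by $v_{ji}$.

Writing $\chi_j=\prod_{i\in S_j}v_{ji}$, we have $X_{j+1}=X_j\chi_j$. Let $\xi_j=r_jX_j$. If the agent always floats, the $\xi_j$ are independent signs with means $\eta_j$. We denote expectation under this law by $E_*$.

**The Policy.** For $j\ge2$ define
$$\theta_j=\sum_{i<j}\eta_i r_i\,\chi_i\cdots\chi_{j-1},\qquad Z_j=\frac1{\sigma_j}\sum_{i<j}\eta_i\xi_i .$$
Given the secrets, $\theta_j$ is a function of the observations before stage $j$. Since $\chi_i\cdots\chi_{j-1}=X_iX_j$, we have $\theta_j=\sigma_jX_jZ_j$.

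Put $w_0=w_1=1$. For $2\le j\le m$, put
$$c_j=\frac{\eta_j}{E_*[\sin Z_j]},\qquad w_j=1-c_jr_j\sin(\theta_j/\sigma_j)=1-c_j\xi_j\sin Z_j.\tag{2}$$
Let $j(t)$ be the number of readings among the first $t$ observations. At a history of length $t<H$, the true and nominal reset probabilities are
$$\Pr(R|h)=\frac{w_{j(t)}}{2H-\sum_{t'<t}w_{j(t')}},\qquad \lambda(h)=\frac1{2H-t}.\tag{3}$$
The nominal policy is blind, does not depend on the secrets, and has $\rho=1/(2H)$.

Let $T$ be the number of floats in a trajectory. The product of the policy's action probabilities telescopes. It equals $w_{j(T)}/(2H)$ if $T<H$, and $W/2$ if $T=H$, where
$$W=2-\frac1H\sum_{t<H}w_{j(t)}.$$
For the nominal policy, these products are $1/(2H)$ and $1/2$.

**Lemma 1** *All $w_j$ and $W$ lie in $[1-\delta/4,1+\delta/4]$. Equation 3 defines a policy whose action probabilities are within a factor $1\pm\delta$ of the nominal ones.*

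*Proof.* Fix $2\le j\le m$ and let $x_l=\eta_l/\sigma_j$ for $l<j$. Then $\sum x_l^2=1$ and $\sum\eta_lx_l=\sigma_j$. By independence,
$$E_*[e^{\mathrm iZ_j}]=\prod_{l<j}(\cos x_l+\mathrm i\,\eta_l\sin x_l).\tag{4}$$
On $[0,1]$ we have $\cos x\ge e^{-x^2}$, $x\le\tan x\le2x$, and $\pi x/4\le\arctan x\le x$. The product therefore has modulus at least $1/e$. Its argument, $\sum_l\arctan(\eta_l\tan x_l)$, lies between $\pi\sigma_j/4$ and $2\sigma_j\le1$. Using $\sin x\ge 2x/\pi$ on $[0,1]$,
$$E_*[\sin Z_j]\ge\frac{\sigma_j}{2e}\ge\frac{\sigma_j}6 .$$
Hence $0<c_j\le6\kappa=\delta/4$, which proves the first claim.

The two denominators in Equation 3 differ by at most $t\delta/4\le(2H-t)\delta/4$. The ratio of the reset probabilities is thus between $(1-\delta/4)/(1+\delta/4)$ and its reciprocal, and so lies in $[1-\delta,1+\delta]$. Since $\lambda(h)\le1/2$, the relative error in the probability of floating is no larger. □

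### 3.2. What the Data Conceal

Let $\nu$ be the following reference distribution on trajectories. The length $T$ is distributed as under the nominal policy, and all observations, including $y$, are independent uniform signs. Define the *stage* of a trajectory to be $j(T)$ if $T<H$, and $m+1$ if $T=H$.

For a trajectory of stage $1\le j\le m$, let $u$ be the product of those $v_{ji}$, $i\in S_j$, that were emitted before the reset. For stage $m+1$, let $u=1$. Then $y=X_ju$. Every earlier state is determined by the trajectory and the secrets, and
$$\xi_i=r_i\,y\,u\,\chi_i\cdots\chi_{j-1}\qquad(i\le\min\{j,m\}).\tag{5}$$
The density of the data with respect to $\nu$ is
$$f=\begin{cases}w_j\prod_{i\le j}(1+\eta_i\xi_i)&\text{in stage }j\le m,\\[2pt] W\prod_{i\le m}(1+\eta_i\xi_i)&\text{in stage }m+1.\end{cases}\tag{6}$$
By Equation 2, in each stage this is a fixed positive function of the $\xi_i$. The secrets enter only through Equation 5.

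Let $f_0$ equal $f$, except that $f_0=1$ in stage 1. In that stage $f=1+\eta_1r_1yu$, so $f_0$ is a density and
$$E_\nu|f-f_0|\le\eta_1.\tag{7}$$
For $1\le l\le m$, define $f_l$ as follows. In stage $j$, replace the parities $\chi_i$ with $i\le\min\{l,j-1\}$ in Equation 5 by independent uniform signs, and average $f_0$ over these signs.

**Lemma 2** *Each $f_l$ is a density with respect to $\nu$, and the following hold.*

*(a) In a stage $j\le l+1$, the function $f_l$ is a constant that does not depend on the secrets. The constant is $1$ for $j\le1$ and $1-\eta_j^2$ for $2\le j\le m$. In particular, $f_m$ is a fixed function of $T$.*

*(b) For $l\ge1$, we have $f_{l-1}=f_l+\chi_lB_l$. Here $B_l$ vanishes in stages $j\le l$, depends on neither $v_l$ nor $S_l$, and satisfies $|B_l|\le f_l$.*

*Proof.* Whatever signs are substituted for the $\chi_i$, uniform readings make the $\xi_i$ uniform. The substitution therefore preserves the integral of $f_0$, so $f_l$ is a density.

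For (a), stages 0 and 1 are immediate. If $2\le j\le l+1$, all of $\chi_1,\dots,\chi_{j-1}$ are averaged. By Equation 5, this makes $\xi_1,\dots,\xi_{j-1}$ independent and uniform. If $j=m+1$, no variable remains and the average is a constant. If $j\le m$, then $\xi_j=r_jyu$ remains fixed. The factor $\prod_{i<j}(1+\eta_i\xi_i)$ turns the uniform average into $E_*$, giving
$$f_l=(1+\eta_j\xi_j)\bigl(1-c_j\xi_jE_*[\sin Z_j]\bigr)=(1+\eta_j\xi_j)(1-\eta_j\xi_j)=1-\eta_j^2 .$$

For (b), the definitions of $f_{l-1}$ and $f_l$ agree in stages $j\le l$. In a later stage, $f_{l-1}$ depends on $v_l$ and $S_l$ only through $\chi_l$. It has two nonnegative values, corresponding to $\chi_l=\pm1$. Their average is $f_l$, and we let $B_l$ be half their difference. □

Part (a) is the purpose of the policy: the partial parity $u$ has disappeared. We next show that there is nevertheless something substantial to predict. Given a model, define
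$$g(h)=\sum_{y=\pm1}y\,\hat p(Ry|h),\qquad \psi_g(hRy)=y\,g(h)\,\mathbf 1\{|h|=H\}.$$

**Lemma 3** *Every model satisfies $\mathrm{err}(\hat p)\ge\sigma^2/6-E_f[\psi_g]$ and $E_{f_m}[\psi_g]=0$.*

*Proof.* For $|h|=H$, let $z(h)$ be the true mean of $y$ given $h$. Since $\theta_{m+1}=y\sum_i\eta_i\xi_i$ is a function of $h$,
$$E_*[z\,\theta_{m+1}]=E_*[y\,\theta_{m+1}]=\sigma^2,\qquad E_*[\theta_{m+1}^2]\le\sigma^2+\sigma^4 .$$
Cauchy–Schwarz gives $E_*[z^2]\ge\sigma^2/(1+\sigma^2)\ge4\sigma^2/5$. The policy contributes a factor $W/2\ge7/16$ to each history of length $H$. Keeping only the error at these histories,
$$\begin{aligned}\mathrm{err}(\hat p)&\ge\tfrac12E_f\bigl[(g-z)^2\mathbf 1\{T=H\}\bigr]\\&\ge\tfrac12E_f\bigl[z^2\mathbf 1\{T=H\}\bigr]-E_f[\psi_g]\\&\ge\tfrac7{40}\sigma^2-E_f[\psi_g].\end{aligned}$$
This proves the first claim. The second holds because, under $f_m$, the sign $y$ is uniform and independent of $h$. □

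### 3.3. Statistical Query Learners

**Theorem 1** *Let $0<\delta\le1/2$ and $N=\exp(10^{-4}\delta\sqrt H)$, and suppose that $N\ge H\ge2$. Consider any randomized learner that makes at most $N$ statistical queries of tolerance $1/N$. For some system and policy from Section 3.1, and some valid answers to the queries, it has $\mathrm{err}(\hat p)>1/25$ with probability at least $0.99$.*

*Proof.* The hypotheses imply $\delta\sqrt H>6900$ and $N\ge H>10^8$. Take $\sigma=1/2$, and choose $S_1,\dots,S_m$ independently and uniformly. We apply the Fourier argument for parities (Blum et al., 1994) to each stage.

Fix a query $\psi$, and let $\Delta_l=E_{f_{l-1}}[\psi]-E_{f_l}[\psi]$. Under $\nu$, conditioned on the stage exceeding $l$, the vector $v_l$ is uniform and independent of the rest of the trajectory. Let $G(v)$ be the value of $E_\nu[\psi B_l]$ when $v_l$ is overwritten by $v$. By Lemma 2(b),
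$$\Delta_l=2^{-k}\sum_{v\in\{\pm1\}^k}G(v)\prod_{i\in S_l}v_i .$$
The function $G$ does not depend on $S_l$, and $|G|\le E_\nu[f_l]=1$. Parseval's identity gives $E[\Delta_l^2]\le2^{-k}$, where the expectation is over the secrets. Hence
$$E\bigl[(E_{f_0}[\psi]-E_{f_m}[\psi])^2\bigr]\le m^22^{-k}.$$
Equations 1 and 7 give $|E_f[\psi]-E_{f_0}[\psi]|\le1/(2N)$. By Markov's inequality,
$$\Pr\bigl(|E_f[\psi]-E_{f_m}[\psi]|>1/N\bigr)\le4m^2N^22^{-k}.\tag{8}$$

Let the oracle answer $E_{f_m}[\psi]$ whenever that answer is valid, and $E_f[\psi]$ otherwise. Fix the learner's random choices, and consider the run in which every answer is $E_{f_m}[\psi]$. The queries and output of this run do not depend on the secrets.

Apply Equation 8 to these queries and to the function $\psi_g$ of this output. The probability that any of them deviates by more than $1/N$ is at most
$$4(N+1)m^2N^22^{-k}\le8N^52^{-k}<0.01 .$$
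If none deviates, this is the actual run, and Lemma 3 gives $\mathrm{err}(\hat p)\ge1/24-1/N>1/25$. Averaging over the learner's random choices shows that some fixed secrets have the stated property. □

The data do contain enough information. The family has at most $2^H$ members. Score each member by its total squared loss in predicting the indicator vectors of the observations. Under any policy, a member's expected score exceeds that of the true system by exactly its error. Scores lie in $[0,2(H+1)]$. By Hoeffding's inequality, exhaustive search reaches error $\varepsilon$ from $O(H^3/\varepsilon^2)$ trajectories.

### 3.4. General Learners

Some algorithms do more with samples than average them. For these we use the standard *noisy parity assumption* (Blum et al., 1993), at noise rate $1/4$. Choose $S\subseteq\{1,\dots,k\}$ uniformly. A noisy parity sample is a pair $(v,s)$, where $v\in\{\pm1\}^k$ is uniform and $s$ is $\prod_{i\in S}v_i$, flipped independently with probability $1/4$. The assumption is that no algorithm running in time $\mathrm{poly}(k)$ distinguishes a stream of such samples from uniform pairs with advantage $1/\mathrm{poly}(k)$.

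**Theorem 2** *Fix a rational $a\in(0,1/2]$ and let $\delta=\frac12H^{a-1/2}$. Under the noisy parity assumption, no $\mathrm{poly}(H)$-time learner, given sample trajectories, outputs an efficiently evaluable model with error at most $10^{-8}\delta^2$ with probability at least $2/3$ on every instance from Section 3.1.*

*Proof.* Take $\sigma=\kappa/40$, so that $10^{-8}\delta^2\le\sigma^2/12$. Summing a geometric series,
$$\sum_j\eta_j\le\sigma+\frac{\kappa\sigma}{\sqrt{1+\kappa^2}-1}\le\frac{4\sigma}\kappa=\frac1{10}.$$
Together with Lemma 1, this places Equation 6 in $[3/4,5/4]$ for all values of the $\xi_i$.

Suppose that the learner exists, and consider the following test. Run the learner, enforcing its time bounds and clipping $g$ to $[-1,1]$. Use $g=0$ wherever a computation fails to finish. From $O(\sigma^{-4})$ fresh trajectories, estimate $E[\psi_g]$ to within $\sigma^2/25$ with probability $0.99$. Accept if the estimate exceeds $\sigma^2/24$.

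By Lemma 3, the test accepts with probability at least $2/3-0.01$ under $f$, and at most $0.01$ under $f_m$. It uses polynomially many trajectories. By Equations 1 and 7, replacing $f$ with $f_0$ changes its acceptance probability by $o(1)$. For large $H$, it therefore distinguishes $f_0$ from $f_m$ with advantage at least $1/2$. For uniform secrets and a uniform $l\in\{1,\dots,m\}$, it distinguishes $f_{l-1}$ from $f_l$ with advantage at least $1/(2m)$.

We now simulate these two distributions from a stream of pairs $(v,s)$. Choose $l$ and $S_{l+1},\dots,S_m$ once. To generate a trajectory, repeat the following steps until a proposal is kept.

1. Draw a proposal from $\nu$. If its stage is at most $l$, keep it with probability $f_l/2$, which is known from Lemma 2(a), and skip the other steps.
2. Take a fresh pair $(v,s)$ and overwrite $v_l$ by $v$. Draw fresh uniform signs for $\chi_1,\dots,\chi_{l-1}$. Compute $u$ and the later parities from the chosen secrets.
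3. Let $F(\pm1)$ be the value of Equation 6 with $\chi_l=\pm1$. Keep the proposal with probability $(3F(s)-F(-s))/4$.

The last probability lies in $[1/4,3/4]$. If the pairs are noisy parity samples with secret $S_l$, its mean over the noise is $F(\chi_l)/2$. If they are uniform, its mean is $(F(1)+F(-1))/4$.

Thus a proposal is kept with conditional probability $f_{l-1}/2$ in the first case and $f_l/2$ in the second. Each attempt succeeds with probability $1/2$, and the kept trajectories are independent draws from $f_{l-1}$ or $f_l$, respectively.

The $c_j$ can be computed to polynomially many bits using Equation 4. Rounding probabilities to $H$ bits and allowing $H$ attempts per trajectory has a negligible effect. Since $k=\lceil H^a/2\rceil$, we have $H=\mathrm{poly}(k)$, which contradicts the assumption. □

## 4. Pooled Monte Carlo Estimators

We now match the exponent of Theorem 1 for every system with a revealing reset. The algorithm counts over *cells*, which are sets of histories of the same length. It extends cells for $k$ steps and then merges those with similar reset predictions. In this section $k$ is a parameter of the algorithm.

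Merging histories layer by layer is familiar from automata learning (Ron et al., 1998). Relative entropy was used to analyze approximate belief tracking by Boyen and Koller (1998). Working in blocks to trade computation against accumulated error appears in Rohatgi et al. (2025). What we add is a bound on the damage done by incorrect weights, which is of second order in $\delta$.

**The Algorithm.** Given an integer $k\ge1$ and $\beta\in(0,1]$, set
$$M=\bigl((1+1/\beta)^n+1\bigr)(|\mathcal A|n)^k,\qquad \tau=\frac{\beta^2\rho}{6nM}.$$
All queries have tolerance $\tau$, and negative answers are replaced by zero. Call a vector of $n$ answers *light* if its sum is below $(n+1)\tau/\beta$, and *heavy* otherwise.

Start with one cell containing the empty history. The cells at time $t$ are the extensions $Cao=\{hao:h\in C\}$, $a\ne R$, of the cells at time $t-1$. If $t<H$ is a positive multiple of $k$, merge these cells as follows.

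1. For each cell $C$ and observation $o$, query the function that equals $\rho/\lambda(h)$ on trajectories $hRo$ with $h\in C$, and zero elsewhere. Its mean is
$$\rho\sum_{h\in C}\Pr(h)\,w(h)\,p(Ro|h).\tag{9}$$
2. Merge all cells with light answer vectors into one cell.
3. Normalize each heavy vector to sum to one, and round its entries down to multiples of $\beta$. Merge cells whose rounded vectors agree.

There are never more than $M$ cells at one time. Finally, for every resulting cell $C$ and action $a$, query the probabilities that a trajectory begins with an element of $Cao$, for $o\in\mathcal O$. If the answer vector is heavy, normalize it and use it as $\hat p(a\,\cdot|h)$ for all $h\in C$. Otherwise use the uniform distribution.

**The Analysis.** We ignore histories and cells of probability zero. For a cell $C$, let $\bar b_C$ be the average of $b(h)$ with weights $\Pr(h)$. Let $\tilde b_C$ be the average with weights $\Pr(h)w(h)$. Normalizing Equation 9 gives $D_t^R\tilde b_C$, so the algorithm merges according to $\tilde b_C$ rather than $\bar b_C$.

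Write $E_C$ for the $\Pr(h)$-weighted average over $C$. Expanding logarithms shows that, for every distribution $q$,
$$E_C\,\mathrm{KL}(b\|q)=E_C\,\mathrm{KL}(b\|\bar b_C)+\mathrm{KL}(\bar b_C\|q).\tag{10}$$
The same identity holds for any other weights and their corresponding mean.

**Lemma 4** *Suppose the reset is $\gamma$-revealing and $w\ge1/2$. Suppose also that, for a known $\Gamma\ge1$, every set $C$ of histories of a common length below $H$ satisfies*
$$E_C\,\mathrm{KL}(b\|\tilde b_C)\le\Gamma\,E_C\,\mathrm{KL}(b\|\bar b_C).\tag{11}$$
*Let $L=\sqrt{H\log\Gamma}$ and $\varepsilon\in(0,1]$. For suitable $k$ and $\beta$, the algorithm achieves $\mathrm{err}(\hat p)\le\varepsilon$ with cost and running time $\mathrm{poly}(H,1/\varepsilon,1/\gamma,1/\rho)\,e^{O(L)}$.*

*Proof.* We first record what the answers guarantee. If a vector of answers is light, the true means sum to at most
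$$(n+1)\tau/\beta+n\tau\le3n\tau/\beta=\frac{\beta\rho}{2M}.$$
If it is heavy, with sum $\hat s$, each normalized answer differs from the corresponding normalized mean by at most $(n+1)\tau/\hat s\le\beta$.

For a partition of the histories of one length, define
$$\Phi=\sum_C\sum_{h\in C}\Pr(h)\,\mathrm{KL}(b(h)\|\bar b_C).$$
Initially $\Phi=0$. By Equation 10, replacing each $\bar b_C$ with any other distribution gives an upper bound on $\Phi$.

*Extension does not increase $\Phi$.* Let $\bar b_C^{ao}$ be the Bayes update of $\bar b_C$ after $ao$, under the true dynamics. Data processing and the chain rule give, for $h\in C$ and $a\neq R$,
$$\sum_op(ao|h)\,\mathrm{KL}\bigl(b(hao)\|\bar b_C^{ao}\bigr)\le\mathrm{KL}\bigl(b(h)\|\bar b_C\bigr).$$
Multiply by $\Pr(h)\Pr(a|h)$ and sum over $h$ and $a\ne R$. The left side bounds the new $\Phi$ from above, and the right side is at most the old one.

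*A merge increases $\Phi$ to at most $\Gamma\Phi+4n^2\beta/\gamma$.* Since $w\ge1/2$, Equation 9 shows that the light cells have total probability at most $\beta$. Comparing with the uniform distribution bounds their contribution by $\beta\log d\le n^2\beta/\gamma$.

If heavy cells $C$ and $C'$ are merged, then $\|D_t^R(\tilde b_C-\tilde b_{C'})\|_\infty\le3\beta$. Hence
$$\|\tilde b_C-\tilde b_{C'}\|_1\le\zeta,\qquad\text{where }\zeta=3n\beta/\gamma .$$
Choose one cell $C'$ in each merged group, and put $q=(\tilde b_{C'}+\zeta\mathbf 1)/(1+d\zeta)$. Every $C$ in the group satisfies $q\ge\tilde b_C/(1+d\zeta)$ coordinatewise. Therefore
$$\mathrm{KL}(b(h)\|q)\le\mathrm{KL}(b(h)\|\tilde b_C)+d\zeta\qquad(h\in C).$$
Summing, and using Equation 11 and $d\le n$, bounds the heavy contribution by $\Gamma\Phi+3n^2\beta/\gamma$. This proves the claim about merges.

Take $k=\max\{1,\lceil L\rceil\}$. There are at most $H/k$ merges, and $\Gamma^{H/k}\le e^L$. So at every time,
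$$\Phi\le4Hn^2e^L\beta/\gamma .$$

It remains to bound the error at a fixed time $t$. For a pair $(C,a)$, exact answers would give the average of $p(a\,\cdot|h)$ with weights $\Pr(h)\Pr(a|h)$. This average minimizes the weighted squared error, so it does at least as well as $D_t^a\bar b_C$. By Pinsker's inequality,
$$\|D_t^a(b(h)-\bar b_C)\|_2^2\le\|b(h)-\bar b_C\|_1^2\le2\,\mathrm{KL}(b(h)\|\bar b_C).$$
Exact answers therefore give error at most $2\Phi$ at this time.

Inexact answers add the weighted squared distance from these averages. Heavy pairs add at most $n\beta^2$. There are at most $M|\mathcal A|$ light pairs, each of probability at most $\beta/(2M)$ and squared distance at most 2. They add at most $|\mathcal A|\beta$. Summing over the $H+1$ times,
$$\mathrm{err}(\hat p)\le(H+1)\bigl(8Hn^2e^L\beta/\gamma+n\beta^2+|\mathcal A|\beta\bigr)\le20H^2n^2|\mathcal A|\,e^L\beta/\gamma .$$
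Choose $\beta$ to make the last expression equal $\varepsilon$. Since $n$ and $|\mathcal A|$ are constants, $M$ and $1/\tau$ have the stated size. The algorithm makes $O(HM)$ queries, and it finds the cell of a history by following stored tables. □

Each query can be answered by averaging over fresh trajectories. By Hoeffding's inequality and a union bound, the same form of bound holds for the time and number of trajectories, with success probability $0.99$.

### 4.1. Policy is Approximately Known

**Theorem 3** *Suppose the reset is $\gamma$-revealing, $\lambda\ge\rho$, and the policy is known to relative error $\delta\in[0,1/2]$. For fixed $|\mathcal A|$ and $|\mathcal O|$, error $\varepsilon$ is attainable with statistical query cost and running time*
$$\mathrm{poly}(H,1/\varepsilon,1/\gamma,1/\rho)\cdot\exp\bigl(O(\delta\sqrt H)\bigr).$$

*Proof.* We verify Equation 11 with $\Gamma=1+48\delta^2$. Fix $C$ and drop its subscript. For each state $x$,
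$$\tilde b_x-\bar b_x=\frac{E[(w-1)(b_x-\bar b_x)]}{E[w]},\qquad \tilde b_x\ge\frac{1-\delta}{1+\delta}\,\bar b_x .$$
By Cauchy–Schwarz,
$$\begin{aligned}(E|b_x-\bar b_x|)^2&\le E\Bigl[\bigl(\sqrt{b_x}+\sqrt{\bar b_x}\bigr)^2\Bigr]\,E\Bigl[\bigl(\sqrt{b_x}-\sqrt{\bar b_x}\bigr)^2\Bigr]\\&\le4\bar b_x\,E\Bigl[\bigl(\sqrt{b_x}-\sqrt{\bar b_x}\bigr)^2\Bigr].\end{aligned}$$
Relative entropy is at most the $\chi^2$ divergence and at least the sum of squared differences of square roots. Summing over states with $\bar b_x>0$,
$$\begin{aligned}\mathrm{KL}(\bar b\|\tilde b)&\le\sum_x\frac{(\bar b_x-\tilde b_x)^2}{\tilde b_x}\\&\le\frac{4\delta^2(1+\delta)}{(1-\delta)^3}\,E\sum_x\bigl(\sqrt{b_x}-\sqrt{\bar b_x}\bigr)^2\\&\le48\delta^2\,E\,\mathrm{KL}(b\|\bar b).\end{aligned}$$
Equation 10 now gives Equation 11. Lemma 4 applies with $L\le7\delta\sqrt H$. □

The error $\varepsilon$ may be arbitrarily smaller than $\delta$, so inaccurate weights impose no floor on accuracy. The learner also needs no information about how the policy chooses among non-reset actions.

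### 4.2. Policy is Unknown

**Theorem 4** *Suppose the reset is $\gamma$-revealing, and the learner knows nothing about the policy except that $\Pr(R|h)\ge\rho$ for all $h$. For fixed $|\mathcal A|$ and $|\mathcal O|$, error $\varepsilon$ is attainable with statistical query cost and running time*
$$\mathrm{poly}(H,1/\varepsilon,1/\gamma,1/\rho)\cdot\exp\bigl(O(\sqrt{H\log(1/\rho)})\bigr).$$
*For $\rho=1/(4H)$, $\gamma=1$ and $\varepsilon=1/25$, statistical query cost $\exp(\Omega(\sqrt H))$ is necessary, even with two actions and two observations.*

*Proof.* Use $\lambda\equiv\rho$, so that every query is an unweighted frequency and $1\le w\le1/\rho$. Since $\tilde b_C$ minimizes the $w$-weighted relative entropy,
$$\begin{aligned}E_C\,\mathrm{KL}(b\|\tilde b_C)&\le E_C\bigl[w\,\mathrm{KL}(b\|\tilde b_C)\bigr]\\&\le E_C\bigl[w\,\mathrm{KL}(b\|\bar b_C)\bigr]\le\rho^{-1}E_C\,\mathrm{KL}(b\|\bar b_C).\end{aligned}$$
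Apply Lemma 4 with $\Gamma=1/\rho$.

For the lower bound, apply Theorem 1 with $\delta=1/2$ and $H$ large. By Lemma 1, its policies reset with probability at least $1/(4H)$ at every history. □

## 5. Conclusion

The bias caused by a non-blind policy can be removed without knowing the policy, but statistical query learners cannot always do so efficiently. For systems with fixed alphabets and a revealing, sufficiently frequent reset, relative error $\delta\le1/2$ in the reset probabilities has worst-case cost $\exp(\Theta(\delta\sqrt H))$, up to polynomial factors.

The hard instances use time-dependent dynamics, exponentially weak early readings, and a policy informed by the system's parameters. We have not optimized the constants. The exponent is shown to be tight only for statistical queries, and general algorithms are known to beat that model on noisy parity (Blum et al., 2003). For entirely unknown policies, a factor of $\sqrt{\log H}$ remains between the exponents in Theorem 4.
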